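# Convolutional Neural Networks with feedback: robust well-posedness on periodic images is equivalent to a size-independent Lipschitz bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study 2-D Lur'e systems in which a convolutional layer with a finite, not necessarily causal kernel is in feedback with a scalar activation function. The slopes of the activation function lie in a compact interval containing zero. We prove that the worst-case Lipschitz constant is bounded independently of the image size if and only if the network equations are uniquely solvable on all periodic images for a slope interval that is slightly enlarged at both ends. In this case the influence of one pixel on another decays exponentially with their distance. The result holds in every spatial dimension. It implies that the real structured singular value of such a layer, for independent space-varying gains, is the supremum of its values on finite tori and is continuous and computable. For explicit Lur'e systems in Roesser form, we show that periodic gains determine the worst-case growth rate.

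## I. Introduction

A convolutional Neural Network (CNN) applies the same weights to images of every size, and a robustness guarantee should hold for all these sizes at once. Gramlich, Pauli, Scherer, Allgöwer and Ebenbauer [1] obtain such guarantees by writing a CNN as a 2-D Lur'e system, i.e., a linear shift-invariant system interconnected with a static nonlinearity. Their linear matrix inequalities (LMIs) carry the approach of [2] over to images of arbitrary size and have been developed further in [3], [4].

The class of 2-D Lur'e systems also contains networks with feedback, such as convolutional equilibrium networks [5]–[7] and the steady states of cellular Neural Networks [8]. For these, it is not clear whether a size-independent Lipschitz constant exists at all. The conditions in [1], [6], [7] are sufficient but not necessary. For one fixed image size, unique solvability is a P-matrix property [9], and a finite Lipschitz constant follows by compactness. This argument says nothing about how the constant grows with the image.

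In one dimension, related questions are settled by periodic signals. The joint spectral radius of a bounded set of matrices is determined by periodic products [10], and a uniform eigenvalue gap along the periodic orbits of a locally constant cocycle implies a singular value gap [11]. Without a margin, stability under periodic switching is not enough [12]. These results concern products of matrices of a fixed size, which are not available in two dimensions. Moreover, local rules in the plane can force behavior that no periodic configuration shows [13]. Example 3 turns this into a counterexample for networks whose gains are coupled within each pixel.

We show that periodic images are nevertheless decisive for scalar activation functions. Let the kernel be finite and let the slopes lie in $[\alpha,\beta]\ni0$. Suppose that, for some $\varepsilon>0$, the network with the piecewise linear activation of slopes $\alpha-\varepsilon$ and $\beta+\varepsilon$ has at most one solution for every input and every image size under circular padding. Then the original network has a size-independent Lipschitz constant and exponentially decaying sensitivities. The condition is also necessary for a worst-case bound (Theorem 1). It contains no norm estimate and no multiplier, and it assumes no symmetry, sign structure or causality of the kernel. Consequently, one can always find in finite time either a bound for all image sizes or a finite image on which the slightly enlarged slope interval causes ill-posedness.

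The proof borrows several ideas. The local estimates are close to Rump's comparison of the sign-real spectral radius with cycle products [14]. The amplification argument is modeled on enhancements in percolation [15] and uses a path count from first-passage percolation [16]. The last step adapts the decomposition of self-avoiding walks into bridges by Hammersley and Welsh [17] to inverse matrices, where the contributions of different walks can cancel.

Section II states the problems, Section III contains the local estimates, and Section IV proves the main theorem. Section V treats Roesser systems, whose impulse response is causal but may be infinite, under a different hypothesis. Section VI gives examples on the role of the assumptions.

## II. Convolutional Neural Networks with feedback as Lur'e systems

We work on $\mathbb Z^d$, where $d=2$ corresponds to images. A *neuron* is a pair $p=(i,k)\in V=\mathbb Z^d\times\{1,\dots,c\}$ of a pixel $[p]=i$ and a channel $k$. We write $p+v=(i+v,k)$ and denote by $|p-q|$ the maximum norm of $[p]-[q]$. The symbol $\|\cdot\|$ stands for the $\ell_2$ norm and the induced operator norm.

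> **Convolutional Lur'e system.** Let $K:\mathbb Z^d\to\mathbb R^{c\times c}$ satisfy $K(v)=0$ for $|v|>r$, where $r\ge1$ is an integer. Define $W((i,k),(j,l))=K(i-j)_{kl}$. The system with input $u$ and output $z$ is
> $$z=Ww+u,\qquad w=\sigma(z).\tag{1}$$
> The function $\sigma:\mathbb R\to\mathbb R$ acts elementwise. Its difference quotients lie in $J=[\alpha,\beta]$, where $\alpha\le0\le\beta$ and $|J|=\beta-\alpha>0$.

Biases and an input layer can be absorbed into $u$. A feedforward CNN corresponds to a strictly block triangular kernel whose channels collect all layers. A recurrent CNN corresponds to $d=3$, with time as the third coordinate.

We set $J_\varepsilon=[\alpha-\varepsilon,\beta+\varepsilon]$ and define $\sigma_J(x)=\beta x$ for $x\ge0$ and $\sigma_J(x)=\alpha x$ for $x<0$. Thus $\sigma_{[0,1]}$ is the ReLU. A *pattern in $J$* is a diagonal matrix $\Delta$ whose entries $\Delta_p$, called *gains*, lie in $J$. It is *finite* if only finitely many gains are nonzero.

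With *zero padding*, $W$ is replaced by its principal submatrix on the pixels $\{1,\dots,N\}^d$. With *circular padding*, it is replaced by its action on periodic signals. For a lattice $\Lambda\subset\mathbb Z^d$ of full rank, this action is the finite matrix $W_\Lambda(p,q)=\sum_{v\in\Lambda}W(p,q+v)$ on $V/\Lambda$. We write $W_N$ if $\Lambda=N\mathbb Z^d$.

The following standard lemma reduces (1) to a family of linear equations.

**Lemma 1 (Error dynamics).** *Let $X$ be a finite real square matrix. The map $z\mapsto z-X\sigma_J(z)$ is injective if and only if $I-X\Delta$ is nonsingular for all patterns in $J$. In this case, $z=X\sigma(z)+u$ is uniquely solvable for every $\sigma$ with slopes in $J$, and $u\mapsto z$ has Lipschitz constant at most $\max_\Delta\|(I-X\Delta)^{-1}\|$. The maximum is attained with gains in $\{\alpha,\beta\}$ and equals the Lipschitz constant for $\sigma_J$.*

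*Proof.* Two solutions satisfy $(I-X\Delta)(z-z')=u-u'$, where $\Delta$ collects difference quotients of $\sigma$. Nonsingularity therefore gives injectivity and the bound. Solutions exist because a bi-Lipschitz map of $\mathbb R^n$ into itself is onto. Conversely, let $(I-X\Delta)x=0$ with $x\ne0$. The intermediate value theorem provides $z'$ with $\sigma_J(z'+x)-\sigma_J(z')=\Delta x$, so injectivity fails.

When one gain runs through $J$, the inverse moves monotonically along a line segment, by the Sherman–Morrison formula. Hence its norm is largest for gains in $\{\alpha,\beta\}$. Each such pattern is the Jacobian of $\sigma_J$ on an orthant. ∎

Let $\gamma_N$ be the Lipschitz constant for $\sigma_J$ at size $N$ with zero padding, and let
$$\gamma=\sup\{\|(I-W\Delta)^{-1}\|:\ \Delta\text{ a pattern in }J\text{ on }V\}.$$
Either number is $\infty$ if one of the inverses involved does not exist. The two are related by a localization estimate of the type proved in [18].

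**Lemma 2 (Finite certificates).** *Let $\kappa=4\max\{|\alpha|,\beta\}\sum_v\|v\|_1\|K(v)\|$. Then*
$$\frac1{\gamma_N}-\frac{\kappa}{N+1}\le\frac1\gamma\le\frac1{\gamma_N}.\tag{2}$$
*In particular, $\gamma=\sup_N\gamma_N$, and $\gamma<\infty$ if and only if $1/\gamma_N>\kappa/(N+1)$ for some $N$.*

*Proof.* The right inequality follows by setting all gains outside the image to zero.

For the left one, let $\chi(i)=\prod_k\sqrt{2/(N+1)}\sin(\pi i_k/(N+1))$ on $\{1,\dots,N\}^d$ and $\chi=0$ elsewhere. Its translates $\chi_j=\chi(\cdot-j)$ satisfy $\sum_j\chi_j^2=1$ and $\|\chi_v-\chi\|\le\pi\|v\|_1/(N+1)$. For $M=I-W\Delta$ and $x\in\ell_2(V)$ we have $\|\chi_jx\|/\gamma_N\le\|M\chi_jx\|$ and
$$(M\chi_jx-\chi_jMx)(i)=\sum_v(\chi_j(i)-\chi_j(i-v))K(v)(\Delta x)(i-v).$$
Taking the $\ell_2$ norm over $i$ and $j$ gives $\|x\|/\gamma_N\le\|Mx\|+\kappa\|x\|/(N+1)$. If the left side of (2) is positive, this bounds $I-\tau W\Delta$ from below uniformly in $\tau\in[0,1]$. By the method of continuity, $M$ is invertible. ∎

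Thus $\gamma$ is the best Lipschitz bound that is valid for all image sizes and all admissible activation functions. If it is finite, a finite computation proves this. Lemma 2 does not say what goes wrong when $\gamma=\infty$.

**Problem 1.** Characterize $\gamma<\infty$ by the solvability of (1) on finite images.

**Problem 2.** Find a procedure that always terminates, either with a bound on $\gamma$ or with a finite image that exhibits a lack of robustness.

## III. Local estimates for the closed-loop response

For a finite complex square matrix $X$ and a pattern $\Delta$, put
$$f(\Delta)=\det(I-X\Delta),\qquad R_\Delta=(I-X\Delta)^{-1}X.$$
The entry $R_\Delta(q,p)$ is the response at $q$ to an impulse added to the output of neuron $p$. We have
$$R_\Delta=X+X\Delta R_\Delta=X+R_\Delta\Delta X.\tag{3}$$
Let $E$ be diagonal and supported on a set $U$, and let $T=R_\Delta(U,U)$. The factorization $I-X(\Delta+E)=(I-X\Delta)(I-R_\Delta E)$ yields
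$$\begin{aligned}f(\Delta+E)&=f(\Delta)\det(I-TE),\\ R_{\Delta+E}(q,p)&=R_\Delta(q,p)+R_\Delta(q,U)E(I-TE)^{-1}R_\Delta(U,p).\end{aligned}\tag{4}$$

**Definition 1 (Regularity).** Let $b\ge1$. The matrix $X$ is *$b$-regular on $J$* if $f(\Delta)\neq0$ for all patterns in $J$, and $|f(\Delta')|\le b|f(\Delta)|$ whenever two such patterns differ in one gain. A convolution $W$, possibly with a complex kernel, is $b$-regular if every $W_\Lambda$ is.

Every finite principal submatrix of $W$ is a principal submatrix of some $W_N$ and inherits its regularity. For a finite pattern on $V$, we define $R_\Delta(q,p)$ using any finite principal submatrix that contains $p$, $q$ and the support of $\Delta$. By (4), the choice does not matter.

If $X$ is $b$-regular, the principal minors of $R_\Delta$ satisfy
$$|\det R_\Delta(U,U)|\le(4b/|J|)^{|U|}.\tag{5}$$
Indeed, up to sign this minor is the top coefficient of the multi-affine polynomial $\det(I-TE)$. Each gain can be moved by $|J|/2$ in at least one direction without leaving $J$. On the resulting box the polynomial is bounded by $b^{|U|}$, and taking finite differences gives (5).

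In what follows, constants may change from line to line. They never depend on the pattern, the lattice or the neurons under consideration.

**Lemma 3 (Diagonal scaling).** *Let all principal minors of $T\in\mathbb C^{n\times n}$ have modulus at most $B$. Then there are positive numbers $\varphi_s$ with $|T(s,t)|\le M\varphi_s/\varphi_t$ for all $s,t$, where $M$ depends only on $n$ and $B$.*

*Proof.* After dividing $T$ by $\max\{1,B\}$, we may assume $B=1$. Regard $|T(s,t)|$ as the weight of an edge from $t$ to $s$. Let $m$ be the maximum of 1 and the geometric means of the weights along all cycles, including loops. Let $\varphi_s$ be the largest product of the weights $|T|/m$ along a walk ending at $s$, where the empty walk has product 1. Then $|T(s,t)|\le m\varphi_s/\varphi_t$.

It remains to bound $m$ when $m>1$. In this case the matrix $T'(s,t)=T(s,t)\varphi_t/(m\varphi_s)$ has entries of modulus at most 1 and a cycle of entries of modulus 1. Matrices with these properties form a compact set. Each of them has a nonzero principal minor, because a shortest cycle of nonzero entries has no chord and so gives the only nonzero term of the minor on its vertices. By compactness, some nonempty principal minor of $T'$ has modulus at least a constant $\theta_n>0$. All these minors are bounded by $1/m$, so $m\le1/\theta_n$. ∎

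The next lemma shows that a scaling which works for the closed loop also works for the open loop.

**Lemma 4 (Scaling the weights).** *Let $X$ be $b$-regular on $J$, let $\Delta$ be a pattern in $J$, and suppose $|R_\Delta(s,t)|\le M\varphi_s/\varphi_t$ for all $s,t\in U$. If $s\in U$ and $U$ contains every $t$ with $X(s,t)\ne0$, then $|X(s,t)|\le C\varphi_s/\varphi_t$ for all $t\in U$. Here $C$ depends only on $|U|,b,J,M$.*

*Proof.* Let $\Delta^0=\Delta+E$ be obtained by setting the gains on $U$ to zero. By (4),
$$R_{\Delta^0}(U,U)=(I-TE)^{-1}T,\qquad|\det(I-TE)|\ge b^{-|U|}.$$
Conjugating by $\operatorname{diag}\varphi$ and applying Cramer's rule gives $|R_{\Delta^0}(s,t)|\le C\varphi_s/\varphi_t$. Row $s$ of $X\Delta^0$ vanishes, so $R_{\Delta^0}(s,t)=X(s,t)$ by (3). ∎

**Lemma 5 (Return paths).** *Let $X$ be $b$-regular on $J$ with at most $\nu$ nonzero entries per row. For every pattern in $J$ and every sequence $q=s_0,s_1,\dots,s_n=p$,*
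$$|R_\Delta(q,p)|\prod_{k=1}^n|X(s_k,s_{k-1})|\le C(n,\nu,b,J).$$

*Proof.* Let $U$ consist of the $s_k$ and all $t$ with $X(s_k,t)\ne0$ for some $k$. By (5) and Lemma 3, there is a scaling $\varphi$ for $R_\Delta(U,U)$. The first factor is at most $M\varphi_q/\varphi_p$. By Lemma 4, the product is at most $C^n\varphi_p/\varphi_q$. ∎

We now show that an arbitrarily small enlargement of $J$ can amplify every long-range response exponentially. The difficulty is that a signal may be spread over many routes, and it may move to other routes whenever a gain is changed.

**Lemma 6 (Amplification).** *Let $W$ be real and $b$-regular on $J_\varepsilon$, where $0<\varepsilon\le1$. There are $a>0$ and $D_0$ with the following property. For every finite pattern $\Delta$ in $J$ and all $p,q$ with $D=|p-q|\ge D_0$, there is a pattern $\Delta'$ in $J_\varepsilon$, supported within distance $r$ of the support of $\Delta$, such that*
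$$|R_{\Delta'}(q,p)|\ge e^{aD}|R_\Delta(q,p)|.$$

*Proof.* For a finite pattern $\Gamma$ in $J_\varepsilon$, write $F(\Gamma)=R_\Gamma(q,p)$. We may assume $F(\Delta)\ne0$. Define the *current* from $t$ to $s$ and the total current into a pixel $i$ by
$$j_\Gamma(s,t)=R_\Gamma(q,s)\Gamma_sW(s,t)\Gamma_tR_\Gamma(t,p),\qquad j_\Gamma(i)=\sum_{[s]=i}\sum_t|j_\Gamma(s,t)|.$$
Let $U_i$ be the set of the $\nu=c(2r+1)^d$ neurons within distance $r$ of $i$.

*Step 1: a local improvement.* Suppose the gains of $\Gamma$ on $U=U_i$ lie in $J$. We claim that changing each of them by $\pm\varepsilon$ can produce a pattern $\Gamma'$ with
$$|F(\Gamma')|\ge|F(\Gamma)|+\theta\,j_\Gamma(i),\tag{6}$$
where $\theta>0$ is a constant.

Put $T=R_\Gamma(U,U)$, $x=R_\Gamma(U,p)$ and $y=R_\Gamma(q,U)$. By (4),
$$g(E):=(F(\Gamma+E)-F(\Gamma))\det(I-TE)=-\det\begin{pmatrix}I-TE&x\\yE&0\end{pmatrix}.$$
This polynomial is multi-affine and $g(0)=0$. Up to sign, its coefficients are those principal minors of $\begin{pmatrix}T&x\\y&0\end{pmatrix}$ that contain the last index. Let $\omega$ be their largest modulus.

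For any $\omega'>\omega$, all principal minors of $\begin{pmatrix}T&x\\y/\omega'&0\end{pmatrix}$ are bounded by a constant, by (5). Apply Lemma 3 and normalize the scaling to 1 at the last index. This gives
$$|T(s,t)|\le M\varphi_s/\varphi_t,\qquad|x_t|\le M\varphi_t,\qquad|y_s|\le M\omega'/\varphi_s.$$
For $[s]=i$, Lemma 4 gives $|W(s,t)|\le C\varphi_s/\varphi_t$. The scalings cancel in $j_\Gamma(s,t)$, and letting $\omega'\downarrow\omega$ yields $j_\Gamma(i)\le C\omega$.

Now let the entries of $E$ be independent and uniform on $\{\pm\varepsilon\}$. Then $\mathbb Eg=0$, and orthogonality of the monomials gives $\mathbb E|g|\ge\varepsilon^\nu\omega$. Hence both $g$ and $-g$ take a value of at least $\varepsilon^\nu\omega/2$. The real function $f$ has no zero on the patterns in $J_\varepsilon$, so $0<\det(I-TE)\le b^\nu$. Choosing the sign of $g$ to agree with that of $F(\Gamma)$ proves (6).

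*Step 2: conservation of current.* Let $H$ be a set of neurons that contains all neurons within distance $r$ of $q$ and none within distance $r$ of $p$. By (3),
$$\begin{aligned}\sum_tj_\Gamma(s,t)&=R_\Gamma(q,s)\Gamma_s\big(R_\Gamma(s,p)-W(s,p)\big),\\ \sum_tj_\Gamma(t,s)&=\big(R_\Gamma(q,s)-W(q,s)\big)\Gamma_sR_\Gamma(s,p).\end{aligned}$$
Subtract these identities and sum over $s\in H$. Since $W(s,p)=0$ on $H$, and in particular $W(q,p)=0$, we obtain
$$\sum_{s,t}j_\Gamma(s,t)\big(1_H(s)-1_H(t)\big)=\sum_sW(q,s)\Gamma_sR_\Gamma(s,p)=F(\Gamma).\tag{7}$$

*Step 3: the current outside the modified region.* Let $P$ be the set of pixels that carry a nonzero gain of $\Delta$. Suppose $F(\Gamma)\neq0$ and $\Gamma=\Delta$ outside $\bigcup_{i\in Z}U_i$ for some $Z\subset P$.

Call a pixel *blocked* if it is $[p]$ or $[q]$ or lies within distance $2r$ of $Z$. A step between two pixels at distance at most $r$ costs 0 if one of them is blocked, and 1 otherwise. Let $\psi(i)$ be the least cost of a route from $[p]$ to $i$, and put $L(Z)=\psi([q])$. Enlarging $Z$ cannot increase $L(Z)$.

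For $k=1,\dots,L(Z)$, identity (7) applies to $H=\{s:\psi([s])\ge k\}$. Suppose $(s,t)$ contributes a nonzero term. Then $\psi([s])\ne\psi([t])$, so $[s]$ is unblocked and $\psi([s])\in\{k-1,k\}$. Also $\Delta_s=\Gamma_s\ne0$, so $[s]\in P$. Each pixel occurs in this way for at most two values of $k$. Therefore
$$\sum_{i\in P\text{ unblocked}}\min\Big\{1,\frac{j_\Gamma(i)}{|F(\Gamma)|}\Big\}\ge\frac{L(Z)}2.\tag{8}$$

*Step 4: improvements at random pixels.* Put $\eta=(14r+1)^{-4d}/16$ and $n=\lfloor\eta|P|\rfloor$. Since $F(\Delta)\ne0$, some walk of nonzero weights leads from $p$ to $q$ through the support of $\Delta$. Thus $|P|\ge D/r-1$, and $n\ge\eta|P|/2$ if $D_0$ is large.

Draw $i_1,\dots,i_n$ independently and uniformly from $P$, and let $Z_k=\{i_1,\dots,i_k\}$. Start from $\Delta$. At stage $k$, apply (6) at $i_k$ if this pixel is unblocked with respect to $Z_{k-1}$, and otherwise do nothing. Step 1 is applicable because the gains on $U_{i_k}$ have not yet been changed.

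We have $\log(1+\theta\xi)\ge\theta'\min\{1,\xi\}$ for $\xi\ge0$, where $\theta'=\log(1+\theta)$. By (8), the expected increase of $\log|F|$ at stage $k$ is at least $\theta'\,\mathbb EL(Z_{k-1})/(2|P|)$. The final pattern $\Delta'$ therefore satisfies
$$\mathbb E\log\frac{|F(\Delta')|}{|F(\Delta)|}\ge\frac{\theta'\eta}4\,\mathbb EL(Z_n).\tag{9}$$

*Step 5: the cost grows linearly.* Let $m=\lfloor D/(7r)\rfloor-1$, so that $m\ge D/(14r)$ for $D\ge28r$. Consider a cheapest route from $v_0=[p]$ to $[q]$. For $k<m$, let $v_{k+1}$ be the pixel that follows the last visit of the route to the ball of radius $6r$ around $v_k$. Consecutive $v_k$ have distance at most $7r$. Hence $v_0,\dots,v_m$ are well defined and have distance more than $6r$ from $[q]$. They also have distance more than $6r$ from each other.

If the step into $v_k$ costs 0, then $v_k$ lies within distance $3r$ of a point of $Z_n$. Different $v_k$ require different points. If $L(Z_n)<m/2$, this happens for at least $\lceil m/2\rceil$ indices.

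There are at most $(14r+1)^{dm}$ sequences $(v_k)$, at most $2^m$ sets of $\lceil m/2\rceil$ indices, and at most $(14r+1)^{dm}$ choices of the nearby points. Any $\lceil m/2\rceil$ prescribed distinct pixels all belong to $Z_n$ with probability at most $(n/|P|)^{\lceil m/2\rceil}\le\eta^{m/2}$. Thus
$$\Pr\{L(Z_n)<m/2\}\le\big(2(14r+1)^{2d}\sqrt\eta\big)^m\le\tfrac12.$$
It follows that $\mathbb EL(Z_n)\ge m/4\ge D/(56r)$. By (9), some outcome has the asserted property with $a=\theta'\eta/(224r)$. ∎

## IV. From periodic images to Lipschitz bounds

Fix a linear functional $\ell$ on $\mathbb R^d$ that is injective on $\mathbb Z^d$ and satisfies $|\ell(v)|\le|v|$. We write $\ell(p)=\ell([p])$. Order the neurons by $\ell$, breaking ties by the channel index. This total order $\prec$ is invariant under translations.

**Definition 2 (Bridge).** A *bridge* is an entry $R_\Delta(q,p)$ with $p\ne q$ for which $\Delta$ is finite and supported strictly between $p$ and $q$.

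Bridges are useful because a copy of the pattern fits behind the original, so that the response can be fed back around a torus. To build this feedback path we use the *channel graph*. It has an edge from $l$ to $k$ with displacement $v$ whenever $K(v)_{kl}\ne0$.

**Lemma 7 (Closing a bridge).** *Let the channel graph be strongly connected, let $h\ge0$, and let $\lambda$ range over a compact subset of $\mathbb C\setminus\{0\}$ on which $\lambda W$ is $b$-regular on $J$. Then the responses of $\lambda W$ satisfy $|R_\Delta(q,p)|\le C$ for all $p,q$ and all finite patterns in $J$ supported in*
$$\{s:\ \min\{\ell(p),\ell(q)\}-h\le\ell(s)\le\max\{\ell(p),\ell(q)\}+h\}.$$

*Proof.* Replacing $\ell$ by $-\ell$ if necessary, we assume $\ell(p)\le\ell(q)$.

*Case 1: some closed walk of the channel graph has a displacement with $\ell>0$.* For each ordered pair of channels we can then fix a walk between them whose displacement has $\ell>2h+2r$. Starting at $q$, follow the chosen walk to the channel of $p$. It ends at a neuron $p+v$ with
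$$\ell(v)>\ell(q)-\ell(p)+2h+2r.$$
Let $S$ consist of $p$, $q$ and the support of $\Delta$. Every translate of $S$ by a nonzero multiple of $v$ has distance more than $2r$ from $S$.

Complete $v$ to a basis $v,v_2,\dots,v_d$ of $\mathbb R^d$ by integer vectors, and let $\Lambda$ be generated by $v,Nv_2,\dots,Nv_d$. For large $N$, every translate of $S$ by a nonzero element of $\Lambda$ has distance more than $2r$ from $S$. Hence $W_\Lambda$ agrees with $W$ on $S\times S$, and $R_\Delta(q,p)$ has the same value on $V/\Lambda$ as on $V$. All nonzero elements of $\Lambda$ have norm more than $2r$, so the weights along the chosen walk are unchanged as well.

On $V/\Lambda$, this walk leads from $q$ back to $p$. It is one of finitely many fixed walks, so its length is bounded and the product of its weights is bounded away from zero. Lemma 5 gives the claim.

*Case 2: there is no such closed walk.* By injectivity of $\ell$, there is $\theta>0$ such that each simple cycle of the channel graph has either displacement zero or a displacement with $\ell\le-\theta$. Every walk decomposes into simple cycles and a path with fewer than $c$ edges. If $n$ of these cycles have nonzero displacement, the displacement $v$ of the walk satisfies
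$$\ell(v)\le cr-n\theta,\qquad|v|\le cr(n+1).$$
Let $s$ lie on a walk of nonzero weights from $p$ to $q$. Then $\ell(s)\ge\ell(q)-cr\ge\ell(p)-cr$. The part from $p$ to $s$ therefore has $n\le2cr/\theta$, so $|s-p|$ is bounded.

Setting all other gains to zero does not change $R_\Delta(q,p)$. For $\tau\Delta$ with small $\tau$ this follows from the Neumann series, and it extends to $\tau=1$ because both sides are rational in $\tau$. We are left with at most $n_0$ nonzero gains, where $n_0$ is a constant. The determinant has modulus at least $b^{-n_0}$, and Cramer's rule gives the claim. ∎

The next lemma shows that bridges control all other responses.

**Lemma 8 (Decomposition into bridges).** *Let $W$ be $b$-regular on $J$. Suppose that all bridges with patterns in $J$ satisfy $|R_\Delta(q,p)|\le C_0e^{-3a|p-q|}$, where $a>0$. Then $I-W\Delta$ is invertible on $\ell_2(V)$ for every pattern in $J$, and*
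$$|(I-W\Delta)^{-1}(q,p)|\le Ce^{-a|p-q|}.\tag{10}$$

*Proof.* First let $\Delta$ be finite. Write $R_{s,t}$ for the response when only the gains strictly between $s$ and $t$ are kept. Either order of $s,t$ is allowed, and one of them may be $-\infty$. Sums over intermediate neurons run over the support of $\Delta$.

By (4), switching on a single gain $\Delta_s$ adds $R(\cdot,s)R(s,\cdot)\,\Delta_s/(1-\Delta_sR(s,s))$ to the present response $R$. By regularity, the scalar factor has modulus at most $B=b|J|$. Switching on the gains in increasing order gives
$$|R_\Delta(q,p)|\le|W(q,p)|+B\sum_{s_0}|R_{-\infty,s_0}(q,s_0)|\,|R_{-\infty,s_0}(s_0,p)|.\tag{11}$$
Switching on the gains between $t$ and $s$, starting next to $s$ and moving towards $t$, gives
$$|R_{t,s}(q,s)|\le|W(q,s)|+B\sum_{s'\text{ between }t,\,s}|R_{s,s'}(q,s')|\,|R_{s,s'}(s',s)|.$$
The last factor is a bridge. The factor before it has the form of the left side, with $(t,s)$ replaced by $(s,s')$. Iteration terminates because $\Delta$ is finite, and it yields
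$$e^{2a|q-s_0|}|R_{-\infty,s_0}(q,s_0)|\le C\sum_{n\ge0}\ \sum_{s_1,\dots,s_n}\ \prod_{k=1}^nBC_0e^{-a|s_k-s_{k-1}|}.\tag{12}$$
Here $s_1\prec s_0$, and $s_{k+1}$ lies strictly between $s_{k-1}$ and $s_k$. The closed order intervals with endpoints $s_{k-1},s_k$ are thus strictly nested.

Call the translation class of an interval its *shape*. No interval strictly contains a translate of itself, since the translation vector would satisfy both $\ell(v)\ge0$ and $\ell(v)\le0$. Strict containment up to translation is therefore a strict partial order on shapes. The shapes of a sequence in (12) form a strictly decreasing chain. So they are distinct, and their set determines their order.

The directions of the steps alternate, so the set of shapes and $s_0$ determine the whole sequence. There are at most $c^2$ shapes for each displacement $v$ between the endpoints. Consequently, the sum in (12) is at most
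$$\prod_{v\in\mathbb Z^d}\big(1+BC_0e^{-a|v|}\big)^{c^2}<\infty.$$
The same argument bounds $e^{2a|s_0-p|}|R_{-\infty,s_0}(s_0,p)|$. Inserting both bounds into (11) gives $|R_\Delta(q,p)|\le Ce^{-a|p-q|}$.

For an arbitrary pattern, truncate to growing boxes and pass to an entrywise convergent subsequence of the responses. The limit $R$ obeys the same bound. It also satisfies (3), whose entries involve only finite sums. Hence $I+R\Delta$ is a two-sided inverse of $I-W\Delta$. It satisfies (10) and is bounded on $\ell_2(V)$ by the Schur test. ∎

We need one classical fact from complex analysis. Let $g$ be holomorphic on the unit disc with $g(0)=0$, and let it omit one of the rays $[m,\infty)$ or $(-\infty,-m]$, where $m>0$. Then
$$|g(\zeta)|\le\frac{4m|\zeta|}{(1-|\zeta|)^2},\qquad|g'(0)|\le4m.\tag{13}$$
This follows from the Schwarz lemma, since $4m\zeta/(1-\zeta)^2$ maps the disc conformally onto $\mathbb C\setminus(-\infty,-m]$.

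We can now solve Problem 1.

**Theorem 1 (Periodic well-posedness and Lipschitz bounds).** *Let $W$ be a convolution on $\mathbb Z^d$ with a real finite kernel, and let $J\ni0$ be a compact interval of positive length. The following statements are equivalent.*

*(a) There is $\varepsilon>0$ such that $I-W_N\Delta$ is nonsingular for all $N$ and all patterns in $J_\varepsilon$. Equivalently, (1) with $\sigma=\sigma_{J_\varepsilon}$ and circular padding has at most one solution for every image size and every input.*

*(b) The eigenvalues of $I-W_N\Delta$, over all $N$ and all patterns in $J$, are bounded away from zero.*

*(c) $\gamma<\infty$.*

*(d) There are $C,a>0$ such that, for every pattern in $J$, the operator $I-W\Delta$ is invertible on $\ell_2(V)$ and satisfies (10).*

*Proof.* The two forms of (a) agree by Lemma 1. The Schur test gives (d)⇒(c).

*(c)⇒(a),(b).* Truncating a periodic vector to growing boxes shows that $\|(I-W_N\Delta)x\|\ge\|x\|/\gamma$ for all patterns in $J$. This gives (b). It also gives (a) for $\varepsilon\gamma\sum_v\|K(v)\|<1$.

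For the remaining implications, order the channels so that $K$ is block triangular with strongly connected diagonal blocks. Properties (a) and (b) pass to these blocks. Property (d) passes from the blocks to $W$ by back substitution, with a smaller $a$. We may thus assume that the channel graph is strongly connected. Moreover, every lattice of full rank contains some $N\mathbb Z^d$, so (a) and (b) extend to all $W_\Lambda$.

*(a)⇒(d).* Decrease $\varepsilon$ so that $\varepsilon\le1$ and nonsingularity holds on $J_{2\varepsilon}$. For each $\Lambda$, the determinant $f$ is positive on the patterns in $J_{2\varepsilon}$ and affine in each gain. A positive affine function on $J_{2\varepsilon}$ varies on $J_\varepsilon$ by a factor of at most $b=(|J|+3\varepsilon)/\varepsilon$. Hence $W$ is $b$-regular on $J_\varepsilon$.

Consider a bridge with a pattern in $J$ and $|p-q|\ge D_0$, and take $\Delta'$ from Lemma 6. Lemma 7, applied on $J_\varepsilon$ with $h=r$ and $\lambda=1$, gives
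$$e^{a|p-q|}|R_\Delta(q,p)|\le|R_{\Delta'}(q,p)|\le C.$$
Shorter bridges are bounded by Lemma 7 directly. Lemma 8 now gives (d).

*(b)⇒(d).* The eigenvalues of the matrices $W_\Lambda\Delta$ form a bounded set that avoids a disc around 1. This set is invariant under multiplication by numbers in $[0,1]$. Hence there is a bounded convex open set $\Omega\supset[0,1]$ in $\mathbb C$ such that all $I-\lambda W_\Lambda\Delta$ with $\lambda\in\Omega$ are nonsingular. Let $\zeta$ map $\Omega$ conformally onto the unit disc with $\zeta(0)=0$, and fix $|\zeta(1)|<\varrho<1$.

Let $g(\lambda)$ be a diagonal entry of the response of $\lambda W_\Lambda$. Then $g(0)=0$. By (4), $1-\xi g$ has no zero for all $\xi$ in one of the intervals $\pm[0,|J|/2]$. Thus (13) applies with $m=2/|J|$. It shows that $\lambda W$ is $b$-regular on $J$ whenever $|\zeta(\lambda)|\le\varrho$, with $b=1+8\varrho/(1-\varrho)^2$.

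By Lemma 7, all bridges of $\lambda W$ are uniformly bounded on the curve $|\zeta(\lambda)|=\varrho$. A bridge from $p$ to $q$ vanishes at $\lambda=0$ to order at least $|p-q|/r$. By the Schwarz lemma, its modulus at $\lambda=1$ is at most $C(|\zeta(1)|/\varrho)^{|p-q|/r}$. Lemma 8 gives (d). ∎

For the nonlinear network, the theorem has the following consequence.

**Corollary 1 (Size-independent robustness).** *Assume (a), and let $\sigma$ have slopes in $J$. For every image size, with circular or zero padding, (1) is uniquely solvable and $u\mapsto z$ is $\gamma$-Lipschitz. Moreover, for every neuron $q$ of the image,*
$$|z(q)-z'(q)|\le C\sum_{p\in V}e^{-a|p-q|}\,|u(p)-u'(p)|,$$
*where the inputs are extended periodically or by zero, respectively.*

*Proof.* For circular padding, the finite inverse is the action of $(I-W\Delta)^{-1}$ on periodic signals. For zero padding, it is a principal submatrix of this inverse, with zero gains outside the image. Both have norm at most $\gamma$. Apply Lemma 1, and apply (10) to the equation for $z-z'$. ∎

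The next corollary solves Problem 2.

**Corollary 2 (A terminating test).** *Given rational $K$, $J$ and $\varepsilon>0$, one can compute in finitely many steps either a finite upper bound on $\gamma$, or a size $N$ at which (1) with $\sigma_{J_\varepsilon}$ and circular padding has two solutions for one input. In the first case, $\gamma$ can be computed to any accuracy.*

*Proof.* For $N=1,2,\dots$, check whether $1/\gamma_N>\kappa/(N+1)$, and whether $\det(I-W_N\Delta)\le0$ for some pattern with gains at the endpoints of $J_\varepsilon$. Both checks are finite, by Lemma 1 and because the determinants are multi-affine. Success of the second check gives a singular pattern and hence two solutions. If it never succeeds, then (a) holds, so the first check eventually succeeds. The bounds on $\gamma$ follow from (2). ∎

Finally, we restate the result in the language of robust control. The *real structured singular value* $\mu(X)$ is the infimum of all $m>0$ such that $I-X\Delta$ has uniformly bounded inverses over all patterns in $[-1/m,1/m]$.

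**Corollary 3 (Structured singular value).** *For every real finite kernel,*
$$\mu(W)=\sup_N\mu(W_N).$$
*For fixed $d,c,r$, this number depends continuously on $K$. For rational $K$, it can be computed to any accuracy.*

*Proof.* Let $J=[-1/m,1/m]$. By a Neumann series, $\mu(W)<m$ is equivalent to (c). The inequality $\sup_N\mu(W_N)<m$ is equivalent to (a). This proves the formula.

By Lemma 2, $\mu(W)<m$ holds exactly when $1/\gamma_N>\kappa/(N+1)$ for some $N$. By the formula, $\mu(W)>m$ holds exactly when some $\det(I-W_N\Delta)$ vanishes with all gains in the interior of $J$. A nonconstant multi-affine function has no interior minimum, so this is equivalent to a negative determinant for some gains $\pm1/m$. Both conditions are open in $K$, which gives continuity. When true, each is confirmed by a finite search, which gives computability. ∎

## V. Lur'e systems in Roesser form

In [1], the linear part of a 2-D Lur'e system is a Roesser model. Its impulse response $K$ from $w$ to $z$ is supported on $\mathbb N^2$, with $0\in\mathbb N$, but need not be finite. We call the system *explicit* if the feedthrough matrix $K(0)$ is strictly lower triangular, as it is for the realizations constructed in [1]. For an explicit system, each entry of $R_\Delta=\sum_{k\ge0}(W\Delta)^kW$ is a finite sum.

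Theorem 1 does not cover infinite kernels. However, causality allows a direct argument if periodic well-posedness is replaced by a common growth rate of the periodic patterns. This gives a 2-D counterpart of the Berger–Wang theorem [10] for Lur'e systems. We write $n(p,q)=\|[q]-[p]\|_1$.

**Theorem 2 (Periodic gains determine the growth rate).** *Consider an explicit Roesser system and let $\rho>0$. Suppose that for every doubly periodic pattern $\Delta$ in $J$ there is a constant $C_\Delta$ with $|R_\Delta(q,p)|\le C_\Delta\rho^{n(p,q)}$ for all $p,q$. Then there are $C$ and $m$ such that every pattern in $J$ satisfies*
$$|R_\Delta(q,p)|\le C(1+n(p,q))^m\rho^{n(p,q)}.\tag{14}$$
*If $p$ and $q$ belong to the same channel, then $|R_\Delta(q,p)|\le8\rho^{n(p,q)}/|J|$. If $\rho<1$, the causal solution map $u\mapsto z$ of (1) has a size-independent Lipschitz constant.*

*Proof.* We begin with equal channels. The entry vanishes unless $q=p+v$ with $v\in\mathbb N^2$ and $n=v_1+v_2\ge1$. It depends only on gains in the rectangle with corners $[p]$ and $[q]$. At the pixel $[p]$ only channels after that of $p$ matter, and at $[q]$ only channels before it.

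These neurons are pairwise inequivalent modulo $\Lambda=\mathbb Zv+\mathbb Z(n+1,-n-1)$. We may therefore assume that $\Delta$ is $\Lambda$-periodic. By hypothesis,
$$g(\zeta)=\sum_{v'\in\Lambda\cap\mathbb N^2}R_\Delta(p+v',p)\,\rho^{-\|v'\|_1}\zeta^{\|v'\|_1/n}$$
is holomorphic on the unit disc. We have $g(0)=0$. The only $v'$ with exponent 1 is $v$, so $g'(0)=\rho^{-n}R_\Delta(q,p)$.

Add $\xi\ne0$ to all gains on $p+\Lambda$, staying in $J$, and let $g_\xi$ be the corresponding function. The identity $R_{\Delta+E}=R_\Delta+R_\Delta ER_{\Delta+E}$ gives $(1-\xi g)g_\xi=g$. Thus $g$ omits $1/\xi$. This holds for all nonzero $\xi$ in one of the intervals $\pm[0,|J|/2]$, so (13) gives $|g'(0)|\le8/|J|$.

For general entries, let $R^k$ be the response when only the gains in channels $1,\dots,k$ are kept, and let $E$ be the part of $\Delta$ in channel $k$. Then
$$R^k=R^{k-1}+R^{k-1}ER^{k-1}+R^{k-1}(ER^kE)R^{k-1}.$$
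The matrix $ER^kE$ involves only entries with equal channels. The matrix $R^0=W$ satisfies (14) by the hypothesis for $\Delta=0$. Bounds of the form (14) are preserved under sums and products of causal matrices, so induction on $k$ proves (14). For $\rho<1$, the Schur test bounds $I+R_\Delta\Delta$ uniformly, which gives the Lipschitz bound. ∎

## VI. Examples

**Example 1 (The multiplier condition is not necessary).** Let $J=[0,1]$ and $c=3$. Let $K(0)=-mP$ be the only nonzero kernel coefficient, where $P$ is a cyclic permutation matrix and $m\ge2$. Each pixel contributes a factor $1+m^3\Delta_1\Delta_2\Delta_3$ to the determinant, so (a) holds for small $\varepsilon$.

The standard LMI [7] asks for a positive diagonal $D$ with $D(I-W)+(I-W)^\top D\succ0$. It is infeasible, because $I-W$ has the eigenvalue $1+me^{2\pi\mathrm i/3}$, whose real part is not positive.

**Example 2 (The margin and circular padding are needed).** Let $J=[0,1]$ and $c=2$. Let $W$ shift the image by one pixel and rotate the channels by an irrational multiple of $\pi$. If $x=W_N\Delta x$, then $\|\Delta x\|=\|x\|$ and hence $\Delta x=x$. It follows that $x=(W_N)^Nx$, which forces $x=0$. Thus the ReLU network is well-posed on every periodic image. Yet 1 lies in the spectrum of $W$, so $\gamma=\infty$.

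For $c=1$ and $W$ equal to twice a shift, every zero-padded network is well-posed for arbitrary slopes. Nevertheless, $\gamma_N\ge2^{N-1}$.

**Example 3 (Independent gains are needed).** Kari [13] constructs a finite set of tiles, each carrying an arrow to a neighboring pixel, together with a local validity rule. Some configuration of the plane is valid everywhere. In every configuration, an infinite path that follows the arrows through valid pixels covers arbitrarily large squares.

Consider a finite automaton that walks over a configuration, checks validity at its current pixel, halts if the check fails, and otherwise follows the arrow and repeats. Use one channel for each pair of a tile and a state. Connect each neuron, with weight 2, to all neurons that have the next position and the next state of the automaton. Admit only those patterns in which the nonzero gains at each pixel belong to a single tile.

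Each neuron with nonzero gain then has at most one such successor. A cycle on a torus would lift to an infinite valid path contained in a strip, which is impossible. So $W_N\Delta$ is nilpotent for all $N$ and all admitted patterns, whatever the values of their gains. The analogues of (a) and (b) hold.

In a valid configuration with gains 1, however, the automaton runs forever without repeating a neuron. The zero-padded inverses then contain entries $2^n$ for arbitrarily large $n$, and the analogue of (c) fails. Hence Theorem 1 does not follow from shift invariance and finite range alone.

## VII. Conclusion

For Lur'e systems with a finite convolution kernel and scalar activation functions with slopes in an interval containing zero, a size-independent worst-case Lipschitz bound is equivalent to well-posedness on periodic images for a slightly larger interval. Every failure of such a bound is therefore visible on one finite image, for each positive margin. For explicit Roesser systems, periodic gains determine the worst-case growth rate.

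The constants in our proofs are far from sharp, and the test in Corollary 2 is not efficient. Condition (a) enlarges the slope interval at both ends, which for the ReLU introduces small negative slopes. We do not know whether enlarging only the upper end suffices. It also remains open whether Theorem 1 extends to infinite kernels with exponential decay.
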